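# SHARP LOWER BOUNDS FOR THE UNIVERSAL DOMINANCE CUTOFF IN SYMMETRIC UNIMODAL LOCATION MODELS

Claude

*Autonomous unpublished manuscript*

For estimating $\theta\in[-m,m]$ from $X=\theta+Z$ under squared error loss, universal dominance means that the Bayes estimator of every symmetric prior dominates the maximum likelihood estimator. Let $Z$ have any positive, continuous, symmetric and strictly unimodal density, and let $m_0$ solve $E\min(Z^2,4m_0^2)=2m_0^2$. Universal dominance fails for $m>m_0$. We prove that it holds (i) for $m\le(\sqrt3/2)m_0$, and (ii) for $m$ at most two thirds of the median of $|Z|$. Explicit examples show that neither constant can be increased over this class. In (ii), this is so even for mixtures of two Laplace densities. For smooth, positive, symmetric densities with an integrable score, we also obtain a non-sharp dominance condition that allows several observations and does not require unimodality.

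*Key words and phrases:* Bayes estimator, dominance, maximum likelihood estimator, restricted parameter space, scale mixture of Laplace densities, sharp constants, symmetric unimodal densities.

## 1. Introduction

Suppose that $X=\theta+Z$ is observed, where $Z$ has a known symmetric unimodal density $f=e^{-h}$, and that $\theta\in[-m,m]$ is to be estimated under squared error loss. For small $m$, the maximum likelihood estimator $\delta_{\rm mle}$ may be dominated by the Bayes estimator of *every* symmetric prior. This universal dominance was found by Marchand and Perron (2001) for the normal model with $m\le0.4837\sigma$. Marchand, Ouassou, Payandeh and Perron (2008) established it in three further settings:

- (i) $h$ convex, with $h'$ concave on $(0,2m)$, when $mh'(m)\le1/2$ and $P(|Z|\le2m)\le2/3$;
- (ii) Student densities with scale $\sigma$ and $\nu\ge1$ degrees of freedom, when $m\le\sigma/\sqrt{\nu+2}$;
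- (iii) densities logconvex on $(0,\infty)$, such as scale mixtures of Laplace densities, when $m\le1/\{2h'(0+)\}$.

In the other direction, Dou and van Eeden (2009) studied the estimator $0$, which is Bayes for the point mass at the origin. In the normal model it dominates $\delta_{\rm mle}$ only up to $m\approx0.5204\sigma$. Related work includes Marchand and Perron (2005, 2009) on the boundary uniform prior, and Kortbi and Marchand (2012) on normal models with unknown variance.

We ask how far (i)–(iii) can be improved, both in the class of models and in the range of $m$. It turns out that none of their shape assumptions beyond symmetry and unimodality is needed. Let $m^*$ be the point at which universal dominance first fails, $m_0$ the cutoff of the estimator $0$, and $Q$ the median of $|Z|$. For every model in (2.1) below, we prove (Corollary 1) that

$$\max\Big\{\frac{\sqrt3}{2}\,m_0,\ \frac23\,Q\Big\}\le m^*\le m_0. \tag{1.1}$$

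Thus our sufficient condition cannot be enlarged by a factor above $2/\sqrt3\approx1.155$ in any of these models. Moreover, both constants on the left of (1.1) are best possible (Theorem 2). The examples showing this have a narrow peak that carries about half of the mass. They also show that the estimator $0$ need not be the first Bayes estimator to fail. Finally, without unimodality no bound in terms of $Q$ is possible, but a different sufficient condition holds for smooth densities and any sample size (Theorem 3).

As in Moors (1985) and Marchand and Perron (2001), we pair the observations $x$ and $-x$. Results (i)–(iii) then rely on Bayes estimators being closer to $0$ than $\delta_{\rm mle}$. This can fail in our generality, and we use integral inequalities valid for all symmetric priors instead.

Section 2 gives these inequalities. Section 3 contains the dominance results, Section 4 the extremal examples, and Section 5 the models without unimodality. Three proofs are deferred to the Appendix.

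## 2. Definitions and preliminary lemmas

Until Section 5, we work with the general model of Marchand *et al.* (2008):

$$X\sim f(x-\theta),\quad |\theta|\le m,\quad f\text{ positive, continuous, even, and strictly decreasing on }[0,\infty). \tag{2.1}$$

Here $\delta_{\rm mle}(x)=(|x|\wedge m)\,{\rm sgn}(x)$. We write $R(\theta,\delta)=E_\theta(\delta(X)-\theta)^2$. A prior $\pi$ is always a symmetric probability measure on $[-m,m]$, and $\delta_\pi$ is its posterior mean. These estimators are odd, so their risks are even in $\theta$.

Set $\Psi(t)=E(Z^2\wedge t^2)$. The ratio $\Psi(t)/t^2$ decreases continuously and strictly from $1$ to $0$.

DEFINITION 1. Let $Q$ be the median of $|Z|$. Let $m_0$ be the positive root of $\Psi(2m_0)=2m_0^2$, or equivalently of

$$\int_0^\infty\Big(4-\frac{z^2}{m_0^2}\Big)_+f(z)\,dz=1. \tag{2.2}$$

Let $m^*$ be the infimum of those $m>0$ for which some $\delta_\pi$ does not dominate $\delta_{\rm mle}$ on $[-m,m]$.

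LEMMA 1. *For models in (2.1),*

- (a) $R(\theta,\delta_{\rm mle})=\frac12\{\Psi(m-\theta)+\Psi(m+\theta)\}$;
- (b) *the estimator $0$ dominates $\delta_{\rm mle}$ if and only if $m\le m_0$.*

PROOF. For (a), condition on the sign of $Z$. If $m\le m_0$, then $\Psi(t)\ge t^2/2$ on $[0,2m]$. Hence $R(\theta,\delta_{\rm mle})\ge(m^2+\theta^2)/2\ge\theta^2$, and the last inequality is strict for $|\theta|<m$. If $m>m_0$, then $R(m,\delta_{\rm mle})=\Psi(2m)/2<m^2$. ∎

In the next two lemmas, $m=1$ and $\delta=\delta_\pi(x)$. The variable $U$ is distributed as $|\theta|$ under $\pi$. For $x\ge0$ and $t,u\in[0,1]$, put

$$A=f(x-1),\quad D=f(x+1),\quad \Delta_t=f(x-t)-f(x+t),\quad q(u)=f(u)-f(2-u).$$

Observe that $\Delta_t\ge0$, and that $q$ is nonnegative and decreasing.

LEMMA 2. *For models in (2.1), any $\pi$ and $x\ge0$, we have $0\le\delta\le1$, and*

- (a) $2D\delta\le(1-\delta)(A-D)$ *if $x\ge1$;*
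- (b) $2D(\delta^2-y^2)_+\le\frac12E[(U-y)_+^2\Delta_U]$ *for all $y\ge0$;*
- (c) $\int_0^12D\{\delta^2-(x+r)^2\}_+\,dx\le\frac12\int_0^1(u-r)_+^2\,q(u)\,du$ *for all $r\ge0$.*

PROOF. By symmetry, $\delta=E[U\Delta_U]/E[\Delta_U+2f(x+U)]$, which lies in $[0,1]$. Since $f(x+U)\ge D$,

$$2D\delta\le E[(U-\delta)\Delta_U]. \tag{2.3}$$

For $x\ge1$ we have $\Delta_U\le A-D$, and (a) follows.

In (b) we may assume $\delta>y$. Then $\delta^2-y^2\le2\delta(\delta-y)$, and $2(\delta-y)(t-\delta)\le\frac12(t-y)_+^2$ for all $t$. Multiplying (2.3) by $2(\delta-y)$ gives (b).

For (c), take $y=x+r$ in (b) and integrate in $x$ with $U=t$ fixed. Only $x\le t$ contributes. With $u=t-x$, we have $\Delta_t=f(u)-f(2t-u)\le q(u)$. ∎

LEMMA 3. *For models in (2.1) and any $\pi$,*

- (a) $\displaystyle\int_0^1(9D-A)_+\,\delta^2\,dx\le\int_0^2z^2f(z)\,dz$;
- (b) $\displaystyle\int_0^\infty2D\delta^2\,dx\le\int_0^1z^2f(z)\,dz+\int_1^2k(z)f(z)\,dz+\tfrac{11}{12}f(2)$,

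*where $k(z)=2(z-1)^2-\frac12(2-z)^2+\frac14$.*

PROOF. Given in the Appendix.

## 3. Universal dominance results

The main inequality is a lower bound for the gain in risk that involves neither the prior nor the parameter.

THEOREM 1. *For models in (2.1), all $m>0$, all symmetric priors $\pi$ and all $|\theta|\le m$,*

$$R(\theta,\delta_{\rm mle})-R(\theta,\delta_\pi)\ \ge\ m^2-E\Big[\Big(2m^2-\frac38Z^2\Big)I(|Z|\le2m)\Big]. \tag{3.1}$$

*The inequality is strict for $|\theta|\le5m/8$.*

PROOF. Given in the Appendix.

COROLLARY 1. *For models in (2.1), every Bayes estimator with respect to a symmetric prior dominates $\delta_{\rm mle}$ whenever*

$$m\le\frac{\sqrt3}{2}\,m_0\qquad\text{or}\qquad m\le\frac23\,Q.$$

*Universal dominance fails for every $m>m_0$. In particular, (1.1) holds.*

PROOF. The failure for $m>m_0$ is Lemma 1(b). For the rest, rescale so that $m=1$. By Theorem 1, it suffices to show that

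$$\int_0^2\Big(4-\frac34z^2\Big)f(z)\,dz\le1. \tag{3.2}$$

If $m_0^2\ge4/3$, the integrand is at most that of (2.2), and (3.2) follows.

Suppose instead that $Q\ge3/2$. The function $(4-\frac34z^2)I_{[0,2]}(z)-4I_{[0,3/2]}(z)$ has integral zero, and it changes sign once, from negative to positive. As $f$ is decreasing, the left side of (3.2) is at most $4\int_0^{3/2}f\le1$. ∎

*Example 1* (Student distributions). Write $Z=\sigma N/S$, where $N$ is standard normal, $S>0$ is independent of $N$, and $ES^2=1$. Jensen's inequality gives $P(|Z|\le\sigma z)\le P(|N|\le z)$, so $Q>0.674\sigma$. Universal dominance therefore holds for $m\le0.449\sigma$ and every $\nu>0$. The earlier bound $\sigma/\sqrt{\nu+2}$ requires $\nu\ge1$ and tends to $0$ as $\nu$ grows.

*Example 2* (Laplace mixtures). Let $\ell_\varepsilon(z)=e^{-|z|/\varepsilon}/(2\varepsilon)$ and $f=w\ell_\varepsilon+(1-w)\ell_1$, with $0<w<1/2$ fixed. As $\varepsilon\to0$, the earlier bound $1/\{2h'(0+)\}$ is asymptotic to $\varepsilon/2$. Corollary 1 gives universal dominance for $m\le\frac23\log(2-2w)$, whatever the value of $\varepsilon$.

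Table 1 gives rounded values at unit scale. For the normal and Laplace models, the earlier specialized bounds remain slightly larger than the general one.

Table 1. Bounds for $m^*$.

| Model | Earlier lower bound | Lower bound in (1.1) | Upper bound $m_0$ |
|---|---|---|---|
| Normal | 0.484 | 0.451 | 0.520 |
| Laplace | 0.500 | 0.473 | 0.546 |
| Student, $\nu=2$ | 0.500 | 0.557 | 0.643 |
| Cauchy | 0.577 | 0.697 | 0.805 |

## 4. Sharpness results

We construct models in which a Bayes estimator is worse at $\theta=m$ than the estimator $0$. The density has a narrow peak, so the posterior mean nearly equals $x$ wherever the prior has a density. This is costly when the observation comes from the flat part of the density instead.

Take $m=1$. Fix $\tau\in(0,1]$, $v\in(8/3,3)$ and $b\in(0,1)$ with $b^3>3v-8$. Let $\chi$ be the even continuous function that equals $1$ on $[0,2]$, is linear on $[2,2+\tau]$, and equals $\tau$ on $[2+\tau,\infty)$. For small $c,\varepsilon>0$, set

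$$f=w\ell_\varepsilon+g,\qquad w=\tfrac12-vc,\qquad g(z)=c\,\chi(z)e^{-|z|/L}, \tag{4.1}$$

where $L$ is determined by $\int g=1-w$. Since $\frac12\le\int g\le2cL$, we have $1/L\le4c$. The density $f$ satisfies (2.1). For $\tau=1$ it is a mixture of two Laplace densities.

Let $\pi$ put mass $1-\sqrt c$ at $0$ and spread mass $\sqrt c$ uniformly over $(-b,b)$.

LEMMA 4. *For every sufficiently small $c$, and then every sufficiently small $\varepsilon$,*

$$R(1,\delta_\pi)>R(1,\delta_{\rm mle})>1.$$

*In particular, $m^*\le1<m_0$.*

PROOF. Let $p=\frac{\sqrt c}{2b}I_{(-b,b)}$. As $\varepsilon\to0$, for $x\notin\{0,\pm b\}$,

$$\delta_\pi(x)\to d(x)=\frac{w\,p(x)\,x+\int t\,g(x-t)\,\pi(dt)}{w\,p(x)+\int g(x-t)\,\pi(dt)}.$$

The convergence is uniform near $x=1$, where $d$ is continuous. Since $|\delta_\pi|\le1$,

$$\lim_{\varepsilon\to0}R(1,\delta_\pi)=1+w\{d(1)^2-2d(1)\}+\int\{d(x)^2-2d(x)\}g(x-1)\,dx. \tag{4.2}$$

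Now let $c\to0$. The error terms below are uniform in $x$, with constants depending only on $\tau,v,b$.

For $0<|x|<b$, we have $d(x)=x+O(\sqrt c)$ and $g(x-1)=c+O(c^2)$. This range contributes $\frac23b^3c+O(c^{3/2})$ to the integral in (4.2).

For $|x|>b$, the symmetry of $\pi$ gives

$$|d(x)|\le\frac{\sqrt c}{1-\sqrt c}\ \sup_{0\le t\le1}\frac{|g(x-t)-g(x+t)|}{g(x)}.$$

This bound is always $O(\sqrt c)$. It is $O(c^{3/2})$ when $\chi$ is constant on $[x-1,x+1]$, and so for $x=1$ and for $|x|\ge4$. As $g\le c$ and $\int g\le1$, all remaining contributions to (4.2) are $O(c^{3/2})$. Therefore

$$\lim_{\varepsilon\to0}R(1,\delta_\pi)=1+\tfrac23b^3c+O(c^{3/2}).$$

On the other hand, Lemma 1(a) gives $R(1,\delta_{\rm mle})=2-\frac12E(4-Z^2)_+$, so that

$$\lim_{\varepsilon\to0}R(1,\delta_{\rm mle})=2-2w-\tfrac{16}3c+O(c^2)=1+\tfrac23(3v-8)c+O(c^2).$$

The result follows from $b^3>3v-8>0$. ∎

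THEOREM 2. *Over the models in (2.1),*

$$\inf_f\frac{m^*}{m_0}=\frac{\sqrt3}{2}\qquad\text{and}\qquad\inf_f\frac{m^*}{Q}=\frac23.$$

*The second infimum is unchanged if $f$ is restricted to mixtures of two Laplace densities centered at $0$.*

PROOF. Corollary 1 gives the lower bounds.

For the first upper bound, fix $\mu\in(1,2/\sqrt3)$. In (4.1) we have $\int_2^{2\mu}\chi\le2\tau$, and hence

$$\lim_{\varepsilon\to0}\int_0^\infty\Big(4-\frac{z^2}{\mu^2}\Big)_+f(z)\,dz\le2w+c\Big(8-\frac8{3\mu^2}+8\tau\Big)=1+2c\Big(4-\frac4{3\mu^2}+4\tau-v\Big).$$

Since $4-4/(3\mu^2)<3$, the last bracket is negative for $\tau$ small and $v$ close to $3$. By (2.2), $m_0>\mu$ for small $\varepsilon$. Together with Lemma 4, this gives a model with $m^*/m_0<1/\mu$. Now let $\mu\uparrow2/\sqrt3$.

For the second, fix $\lambda\in(0,3/2)$, and take $\tau=1$ and $v>2\lambda$. Then

$$P(|Z|\le\lambda)\le w+2\lambda c<\tfrac12,$$

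so $Q>\lambda$. Lemma 4 gives a Laplace mixture with $m^*/Q<1/\lambda$. Now let $\lambda\uparrow3/2$. ∎

*Remark 1.* The point mass at $0$ cannot reveal the constant $2/3$. Indeed, the sign change argument of Corollary 1, applied to (2.2), gives $1\le4\int_0^{4m_0/3}f$. Hence $m_0\ge\frac34Q$ in every model in (2.1).

## 5. Results without unimodality

Unimodality cannot be dropped from Corollary 1. For the equal mixture of $N(-1,\varepsilon^2)$ and $N(1,\varepsilon^2)$, we have $Q\to1$ and $m_0\to1/\sqrt2$ as $\varepsilon\to0$. Yet $R(m,\delta_{\rm mle})\to0$ for each fixed $m<1$, so the estimator $0$ eventually fails to dominate.

A condition of another kind is still available. Let $X=\theta\mathbf 1+Z\in\Re^n$, where $\mathbf 1=(1,\dots,1)$ and $Z$ has a positive, continuously differentiable density $f$ with

$$f(-z)=f(z),\qquad V=\int|\mathbf 1\cdot\nabla f(z)|\,dz<\infty. \tag{5.1}$$

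If the likelihood has several maximizers in $[-m,m]$, let $\delta_{\rm mle}$ choose the smallest or the largest with probability $1/2$ each.

Part (a) below uses an idea of Samorodnitsky and Shen (2013), developed there for stationary processes: sliding a window along a path restricts where its maximum can lie.

THEOREM 3. *For models in (5.1),*

- (a) $R(0,\delta_{\rm mle})\ge m^2(\frac14-\frac{mV}{12})$;
- (b) *every Bayes estimator with respect to a symmetric prior dominates $\delta_{\rm mle}$ whenever $m\le1/(25V)$.*

PROOF. Rescale so that $m=1$, which preserves $mV$. Part (a) is proved in the Appendix.

For (b), let $f_t(x)=f(x-t\mathbf 1)$ and $\bar f=\int f_t\,\pi(dt)$. Then $\|f_t-f_0\|_1\le V$ for $|t|\le1$. By symmetry of the prior, $\delta_\pi\bar f=\int t(f_t-f_0)\,\pi(dt)$. Therefore

$$E_0\delta_\pi^2\le E_0|\delta_\pi|\le\int|\delta_\pi|\bar f+\|\bar f-f_0\|_1\le2V.$$

The loss difference $(\delta_{\rm mle}-\theta)^2-(\delta_\pi-\theta)^2$ is at most $4$ in absolute value. Its mean under $f_0$ is $E_0\delta_{\rm mle}^2-E_0\delta_\pi^2$, since both estimators then have mean zero. Its mean under $f_\theta$ is thus at least $\frac14-\frac V{12}-2V-4V$, which is positive for $V\le1/25$. ∎

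*Remark 2.* For $n$ independent, identically distributed observations with Fisher information $I$, we have $V\le\sqrt{nI}$. This covers Cauchy samples, for instance. No optimality is claimed for the constant $1/25$.

## Appendix

Two classical facts are used for a nonnegative, nonincreasing function $g$ on an interval $[\alpha,\alpha']$.

- *Hardy's lemma:* if $\int_\alpha^rk_1\le\int_\alpha^rk_2$ for all $r\in[\alpha,\alpha']$, then $\int k_1g\le\int k_2g$.
- *Chebyshev's inequality:* $(\alpha'-\alpha)\int k_1g\ge\int k_1\int g$ for nonincreasing $k_1$, with the reverse inequality for nondecreasing $k_1$.

PROOF OF LEMMA 3. (a) On $[0,1]$, set

$$\omega(x)=\tfrac14(9D-A)=2f(1+x)-\tfrac14q(1-x).$$

This function is continuous and decreasing, with $\omega(0)>0$. So $\{\omega\ge0\}=[0,1-a]$ for some $a\in[0,1)$. Since $\omega\le2D$, Lemma 2(c) with $r=a/2$ yields

$$\int_0^1\omega_+\delta^2\,dx\le\int_0^{1-a}\omega(x)\Big(x+\frac a2\Big)^2dx+\frac12\int_0^1\Big(u-\frac a2\Big)_+^2q(u)\,du.$$

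The first term on the right is at most

$$\int_0^{1-a}2\Big(x+\frac a2\Big)^2f(1+x)\,dx-\frac14\int_a^1(1-u)^2q(u)\,du.$$

By convexity, $(u-a/2)_+^2\le\frac12u^2+\frac12(u-a)_+^2$. So the second term is at most

$$\frac14\int_0^1u^2q(u)\,du+\frac14\int_a^1(u-a)^2q(u)\,du.$$

On $[a,1]$, the function $(u-a)^2-(1-u)^2$ is increasing and has integral zero. By Chebyshev's inequality, its integral against $q$ is nonpositive. Consequently

$$\int_0^1\omega_+\delta^2\,dx\le\int_0^{1-a}2\Big(x+\frac a2\Big)^2f(1+x)\,dx+\frac14\int_0^1z^2f(z)\,dz-\frac14\int_0^1(1-x)^2f(1+x)\,dx. \tag{A.1}$$

For $0\le r\le1-a$,

$$\int_0^r2\Big(x+\frac a2\Big)^2dx=\frac{(2r+a)^3-a^3}{12}\le\frac{(1+r)^3-(1-r)^3}{12}=\int_0^r\frac{(1+x)^2+(1-x)^2}{4}\,dx,$$

because $(2r+a)^3-a^3$ is nondecreasing in $a$ and $a\le1-r$. If the left integrand is set to zero beyond $1-a$, the comparison of integrals holds for all $r\le1$. By Hardy's lemma, the first term on the right of (A.1) is at most

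$$\frac14\int_0^1\{(1+x)^2+(1-x)^2\}f(1+x)\,dx.$$

The right side of (A.1) is therefore at most $\frac14\int_0^2z^2f$, which proves (a).

(b) We split the integral at $1$ and $2$. Lemma 2(c) with $r=0$ gives

$$\int_0^12D\delta^2\,dx\le2\int_1^2(z-1)^2f+\frac12\int_0^1z^2f-\frac12\int_1^2(2-z)^2f.$$

For $1\le x\le2$, use Lemma 2(b) with $y=2-x$. Here $(U-y)_+\le x-1$, $\Delta_U\le f(x-1)$ and $D\le f(2)$, so

$$\int_1^22D\delta^2\,dx\le\frac23f(2)+\frac12\int_0^1z^2f.$$

For $x\ge2$, Lemma 2(a) gives $2D\delta^2\le\frac14(A-D)$, so

$$\int_2^\infty2D\delta^2\,dx\le\frac14\int_1^3f\le\frac14\int_1^2f+\frac14f(2).$$

Adding the three bounds proves (b). ∎

PROOF OF THEOREM 1. By scaling and symmetry, take $m=1$ and $\theta\in[0,1]$. Put

$$\eta=1-\theta,\qquad B=f(x-\theta),\qquad C=f(x+\theta).$$

For $x\ge0$ we have $B\ge C\ge D$. Also $B\ge A$ for $x\le1-\eta/2$, and $A\ge B$ otherwise. Pairing $x$ with $-x$ gives

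$$R(\theta,\delta_\pi)-\theta^2=\int_0^\infty\varphi\,dx,\qquad\varphi=2C\delta^2+(B-C)(\delta^2-2\theta\delta).$$

By Lemma 1(a),

$$R(\theta,\delta_{\rm mle})-\theta^2=R(1,\delta_{\rm mle})-1+\int_0^2s_\theta f,$$

where

$$s_\theta(z)=\begin{cases}(z\wedge\eta)^2+2(1-\theta^2),&0\le z\le1,\\ 4-\{z\vee(1+\theta)\}^2,&1\le z\le2.\end{cases}$$

The right side of (3.1) equals $R(1,\delta_{\rm mle})-1-\frac14\int_0^2z^2f$. Hence (3.1) is equivalent to

$$\int_0^\infty\varphi\,dx\le\int_0^2\Big\{\frac{z^2}4+s_\theta(z)\Big\}f(z)\,dz. \tag{A.2}$$

We will use the identities $\int_0^\infty(C-D)\,dx=\int_\theta^1f$ and $\int_0^\infty(B-C)\,dx=2\int_0^\theta f$.

**Case 1: $0\le\theta\le5/8$.** With $\beta=(1-2\theta)_+$, we have

$$\varphi\le2D\delta^2+2(C-D)+\beta(B-C).$$

By Chebyshev's inequality, the last two terms have integral

$$2\int_\theta^1f+2\beta\int_0^\theta f\le2(\eta+\beta\theta)\int_0^1f.$$

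Note that $2(1-\theta^2)-2(\eta+\beta\theta)=2\theta(\theta\wedge\eta)$. In view of Lemma 3(b), strict inequality in (A.2) follows from

$$\int_0^1\{(z\wedge\eta)^2+2\theta(\theta\wedge\eta)\}f(z)\,dz\ge\frac34\int_0^1z^2f(z)\,dz \tag{A.3}$$

and

$$\int_1^2\Big\{s_\theta(z)+\frac{z^2}4-k(z)\Big\}f(z)\,dz>\frac{11}{12}f(2). \tag{A.4}$$

For (A.3), use $z\wedge\eta\ge\eta z$ and $\int_0^1f\ge3\int_0^1z^2f$. The left side is then at least

$$\{\eta^2+6\theta(\theta\wedge\eta)\}\int_0^1z^2f.$$

The factor in braces is at least $6/7$ for $\theta\le1/2$, and it exceeds $1$ for $1/2\le\theta\le5/8$. This proves (A.3).

For (A.4), we have $s_\theta\ge s_{5/8}$ on $[1,2]$. Both $s_{5/8}$ and $z^2/4-k(z)$ are nonincreasing there, the latter having derivative $2-5z/2$. Their integrals over $[1,2]$ are $285/256$ and $-1/6$. By Chebyshev's inequality, the left side of (A.4) is at least

$$\Big(\frac{285}{256}-\frac16\Big)\int_1^2f>\frac{11}{12}f(2).$$

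**Case 2: $5/8<\theta\le1$.** Now $\delta^2-2\theta\delta\le-\delta^2/4$, so

$$\varphi\le\tfrac14(9C-B)\delta^2\le\tfrac94(C-D)+\tfrac14(9D-B)_+\,\delta^2. \tag{A.5}$$

The last term is at most $\frac14(9D-A)_+\delta^2$ on $[0,1-\eta/2]$, and at most $2D\le2f(1)$ on $[1-\eta/2,1]$. By Lemma 3(a), its integral over $[0,1]$ is at most $\frac14\int_0^2z^2f+\eta f(1)$.

For $x\ge1$, set $H=9f(2)$. We claim that

$$\varphi\le\tfrac94(C-D)+\tfrac14(A\wedge H-B\wedge H). \tag{A.6}$$

If $A\ge H$, this follows from (A.5), because $9D\le H$. If $A<H$, then also $B<H$, and Lemma 2(a) gives

$$\begin{aligned}\varphi&\le2(C-D)+\delta(1-\delta)(A-D)+(B-C)(\delta^2-2\theta\delta)\\&=2(C-D)+\delta(1-\delta)\{(A-B)+(C-D)\}+(1-2\theta)\delta(B-C)\\&\le\tfrac94(C-D)+\tfrac14(A-B).\end{aligned}$$

This proves (A.6). Furthermore,

$$\int_1^\infty(A\wedge H-B\wedge H)\,dx=\int_0^\eta(f\wedge H)\le9\eta f(2).$$

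Both $\int_\theta^1f$ and $\eta f(1)$ are at most $\eta\int_0^1f$. Collecting terms, we obtain

$$\int_0^\infty\varphi\,dx\le\frac14\int_0^2z^2f+\frac{13}4\,\eta\int_0^1f+\frac94\,\eta f(2).$$

On $[0,1]$ we have $s_\theta\ge2\eta(1+\theta)\ge\frac{13}4\eta$. On $[1,1+\theta]$ we have $s_\theta=\eta(3+\theta)$, so

$$\int_1^2s_\theta f\ge\theta(3+\theta)\,\eta f(2)\ge\frac{145}{64}\,\eta f(2)\ge\frac94\,\eta f(2).$$

This establishes (A.2). ∎

PROOF OF PART (a) OF THEOREM 3. By symmetry, the smallest and largest maximizers have the same second moment at $\theta=0$. It suffices to treat the smallest.

Fix $x\perp\mathbf 1$ and put $g(y)=f(x+y\mathbf 1)$. Let $y(s)$ be the largest maximizer of $g$ on $[s-1,s+1]$. The estimate at the observation $x+s\mathbf 1$ is then $T(s)=s-y(s)$.

The function $y$ is nondecreasing. Indeed, if $s<s'$ and $y(s')<y(s)$, both points lie in both windows, which contradicts the choice of $y(s')$. It is also right-continuous, since $y(s+)$ is a maximizer at $s$.

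Let $P(t)=t^3/3-t/4$. On $[-1,1]$ we have $P(-1)=-\frac1{12}\le P\le\frac1{12}=P(1)$. We show that

$$G(s)=\int_0^s\Big\{T(r)^2-\frac14\Big\}dr-P(T(s))$$

is nondecreasing. It suffices to check that its lower right derivative is everywhere nonnegative and that all its jumps are upward.

If $|T(s)|<1$, then $g(s+1)<g(y(s))$. So $y$, and hence $G$, is constant just to the right of $s$.

If $|T(s)|=1$, then $P$ is increasing near $T(s)$ and $T(s+e)\le T(s)+e$. Thus, as $e\downarrow0$,

$$P(T(s+e))-P(T(s))\le\tfrac34e+o(e),$$

while the integral in $G$ grows by $\frac34e+o(e)$.

Suppose finally that $y$ jumps at $s$ and $y(s)<s+1$. For small $e>0$, the point $y(s)$ lies in the window at $s-e$, so $g(y(s-e))>g(y(s))$. This forces $y(s-e)<s-1$. Hence every jump has $T(s)=-1$ or $T(s-)=1$. In both cases $G(s)\ge G(s-)$.

For almost every $x\perp\mathbf 1$, both $g$ and $g'$ are integrable, so $g$ vanishes at infinity. From $\int g\,dG\ge0$ and integration by parts,

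$$\int\Big(T^2-\frac14\Big)g\,ds\ge-\int P(T)g'\,ds\ge-\frac1{12}\int|g'|\,ds.$$

Integrating over $x\perp\mathbf 1$ gives $E_0\delta_{\rm mle}^2\ge\frac14-\frac V{12}$. ∎
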